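\documentclass[11pt,notitlepage,tightenlines,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{stheorem}{Theorem}
\renewcommand{\thestheorem}{S\arabic{stheorem}}
\newtheorem{lemma}[stheorem]{Lemma}
\newtheorem{proposition}[stheorem]{Proposition}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}{\varepsilon}
\newcommand{\deff}[1]{\textbf{\textit{#1}}}

\begin{document}

\title{One-shot quantum resource testing via the three-lines theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Quantum resource testing asks for a measurement that tells $n$ copies of a state $\rho$ apart from every state in a free set $\FF_n$. The generalised quantum Stein's lemma (GQSL) gives the optimal error rate as $n\to\infty$. Grinko and Lami recently proved a finite-$n$ version of it, using symmetric subspaces, Tikhonov regularisation, and Chebyshev and Hahn polynomials. We give a short proof that replaces all of these with a single-site operator inequality and one application of Hadamard's three-lines theorem. In finite dimension and under the Brand\~ao--Plenio axioms, we show that the optimal type~II error at type~I error $\e$ obeys $-\ln\beta_\e\ge D(\rho^{\otimes n}\|\FF_n)-2C\sqrt{n\ln(1/\e)}$ for all $n$ and all $\e\in(0,1)$, where $C$ depends only on the least eigenvalue of a full-rank free state. This strengthens the original theorem: the constant is smaller, a loss of order $n\sqrt{\e}$ disappears, and so do the restrictions on $n$ and $\e$. Under the same assumptions we deduce (a)~convergence of the regularised Petz--R\'enyi relative entropies of a resource at speed $O(|1-\alpha|)$ as $\alpha\to1$; and (b)~an explicit sample complexity bound, tight to leading order, whenever the regularised relative entropy is positive.
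\end{abstract}

\maketitle

\section{Introduction}

Entanglement and magic are useful only to the extent that they can be certified and converted into a standard form. Quantum resource theories treat all such cases at once, by singling out a set of `free' states that contain none of the resource. Brand\~ao and Plenio~\cite{BP,BPrev} traced both certification and conversion back to one statistical problem, \emph{quantum resource testing}. One receives $n$ systems, and must decide whether they are in a given state $\rho^{\otimes n}$ or in some free state, which may be correlated across the systems.

According to the generalised quantum Stein's lemma (GQSL), the best error exponent in this problem is the regularised relative entropy of the resource. The original argument had a gap~\cite{gap}, and the first complete proofs are due to Hayashi and Yamasaki~\cite{HY} and to Lami~\cite{Lami}. Several more proofs and extensions have followed~\cite{MSR,GLHL,SS,GJL,Gao}.

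The GQSL is a statement about a limit. Grinko and Lami~\cite{GL} turned it into a guarantee for finitely many copies. They proved that the optimal type~II error $\beta_\e$, at type~I error $\e$, satisfies
\begin{equation}\label{eq:GL}
-\ln\beta_\e(\rho^{\otimes n}\|\FF_n)\ \ge\ D(\rho^{\otimes n}\|\FF_n)-An\sqrt{\e}-B\sqrt{n\ln(1/\e)}
\end{equation}
whenever $n\ge N$ and $2^{-n/240}\le\e\le\e_0$, with constants $A,B,N,\e_0$ that depend only on the resource theory. We know of no other proof of a bound of this strength. The short proof of the GQSL by Gao~\cite{Gao} is asymptotic. At $\e=e^{-sn}$, the method of~\cite{MSR} loses at least order $s^{1/3}$ per copy instead of $s^{1/2}$, as worked out in~\cite{GL}. The finite-block estimate of Gao, Ji and Liu~\cite{GJL}, which also covers channels, has an overhead of order $n^{2/3}\ln n$.

The proof of~\eqref{eq:GL} rests on seven lemmas. It passes to the symmetric subspace, computes the Kraus operators of a noise channel there, approximates the OR function by products of Chebyshev polynomials, inverts a hypergeometric transform with Hahn polynomials, and applies Tikhonov regularisation. Smooth entropy inequalities and asymptotic continuity finish the job. This raises two questions:
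\begin{enumerate}
\item[(a)] can~\eqref{eq:GL} be proved without this machinery?
\item[(b)] can one remove the term $An\sqrt\e$, which is linear in $n$ at fixed $\e$, and the restrictions on $n$ and $\e$?
\end{enumerate}

We answer both in the affirmative. Everything follows from one inequality between Petz--R\'enyi divergences, in which free sets play no role. Let $\sigma$ be any state of $n$ systems, and let $0<t\le1/2$. Obtain $\omega$ from $\sigma$ by replacing each system, independently and with a suitable probability of order $t$, with a fixed full-rank state $\tau$. Then
\begin{equation}\label{eq:key-intro}
D_{1+t}(\rho^{\otimes n}\|\omega)\ \le\ D_{1-t}(\rho^{\otimes n}\|\sigma)+C^2nt\,,
\end{equation}
where $C$ depends only on $\tau$. In words, a little noise carries the R\'enyi parameter across the value $1$. The proof of~\eqref{eq:key-intro} is an application of Hadamard's three-lines theorem to one explicit function, and is given in full in Section~\ref{sec:lemmas}. If $\sigma$ is free then so is $\omega$, and the usual quantum Hoeffding argument turns~\eqref{eq:key-intro} into~\eqref{eq:GL} with $A=0$.

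\section{Quantum resource theories}

\subsection{General formalism}

Let $\HH$ be a Hilbert space of finite dimension $d\ge2$; the case $d=1$ is trivial. Logarithms are natural unless a base is shown. A resource theory specifies, for each $n$, a set $\FF_n$ of \deff{free states} on $\HH^{\otimes n}$. The \deff{Brand\~ao--Plenio axioms}~\cite{BP} require that:
\begin{enumerate}
\item each $\FF_n$ be convex and closed;
\item $\FF_1$ contain a state $\tau\ge c_\tau\one/d$, for some $c_\tau\in(0,1]$;
\item tracing out the last system map $\FF_{n+1}$ into $\FF_n$;
\item tensor products of free states be free;
\item permuting the systems map $\FF_n$ into itself.
\end{enumerate}
Separable states and mixtures of stabiliser states are the standard examples.

For any divergence $\mathbb D$, we write $\mathbb D(\rho^{\otimes n}\|\FF_n):=\inf_{\sigma\in\FF_n}\mathbb D(\rho^{\otimes n}\|\sigma)$. We will use the \deff{relative entropy} and the \deff{Petz--R\'enyi divergences}~\cite{Petz},
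\begin{equation}
D(\rho\|\sigma):=\Tr[\rho(\ln\rho-\ln\sigma)]\,,\qquad
D_\alpha(\rho\|\sigma):=\frac{1}{\alpha-1}\ln\Tr[\rho^\alpha\sigma^{1-\alpha}]\,,
\end{equation}
with $D_1:=D$. By Axiom~4 and Fekete's lemma, the regularisation
\begin{equation}\label{eq:fekete}
D_\alpha^\infty(\rho\|\FF):=\lim_{n\to\infty}\frac1nD_\alpha(\rho^{\otimes n}\|\FF_n)=\inf_{n\ge1}\frac1nD_\alpha(\rho^{\otimes n}\|\FF_n)
\end{equation}
exists. At $\alpha=1$ it is the \deff{regularised relative entropy of the resource}, denoted $D^\infty(\rho\|\FF)$.

\subsection{Quantum resource testing}

A test is an operator $0\le T\le\one$ on $\HH^{\otimes n}$, representing the verdict `the state is $\rho^{\otimes n}$'. Its type~I error is $\Tr[\rho^{\otimes n}(\one-T)]$, and its type~II error is the largest probability with which a free state passes it. For $\e,\delta\in(0,1)$, the \deff{minimal type~II error} and the \deff{sample complexity} are
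\begin{align}
\beta_\e(\rho^{\otimes n}\|\FF_n)&:=\min\Big\{\max_{\sigma\in\FF_n}\Tr[\sigma T]\ :\ 0\le T\le\one,\ \Tr[\rho^{\otimes n}T]\ge1-\e\Big\}\,,\\
N_{\e,\delta}(\rho\|\FF)&:=\min\big\{n\ge 1\ :\ \beta_\e(\rho^{\otimes n}\|\FF_n)\le\delta\big\}\,.
\end{align}

\subsection{Error exponents}

The GQSL says that $-\frac1n\ln\beta_\e(\rho^{\otimes n}\|\FF_n)\to D^\infty(\rho\|\FF)$ for each fixed $\e\in(0,1)$. If instead $\e=e^{-sn}$, the exponent is governed by R\'enyi divergences of order $\alpha<1$~\cite{FH}. Fang and Hayashi~\cite{FH} asked whether the two regimes match as $s\to0^+$, which amounts to exchanging the limits $n\to\infty$ and $\alpha\to1^-$. Grinko and Lami used~\eqref{eq:GL} to show that they do.

\section{Results}

In the three theorems below, the resource theory enters the error terms only through
\begin{equation}\label{eq:C}
C:=\ln(d/c_\tau)+4\,.
\end{equation}

\begin{theorem}[One-shot GQSL]\label{thm:main}
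Assume the Brand\~ao--Plenio axioms. For every state $\rho$ on $\HH$, every $n\ge1$ and every $\e\in(0,1)$,
\begin{equation}\label{eq:main}
-\ln\beta_\e(\rho^{\otimes n}\|\FF_n)\ \ge\ D(\rho^{\otimes n}\|\FF_n)-2C\sqrt{n\ln(1/\e)}\,.
\end{equation}
\end{theorem}

This contains~\eqref{eq:GL}, which is~\cite[Theorem~1]{GL}. It also contains the explicit version~\cite[Theorem~S1]{GL}, constants included. Indeed, in bits our correction term is $K\sqrt{n\log_2(1/\e)}$, where
\begin{equation}
K=\frac{2C}{\sqrt{\ln2}}\ \le\ 2\log_2\frac{d}{c_\tau}+10\ <\ 16\Big(2\log_2d+\log_2\frac1{c_\tau}+1\Big)\,.
\end{equation}
The rightmost expression is the coefficient in~\cite{GL}, and the other two correction terms there are positive.

The two applications in~\cite{GL} carry over, in the following explicit forms.

\begin{theorem}[Limit commutation, with a rate]\label{thm:limit}
Assume the Brand\~ao--Plenio axioms. For every state $\rho$ on $\HH$ and every $n\ge1$:
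\begin{enumerate}
\item[(i)] $-\frac1n\ln\beta_{e^{-sn}}(\rho^{\otimes n}\|\FF_n)\ge D^\infty(\rho\|\FF)-2C\sqrt s$ for all $s>0$;
\item[(ii)] $\frac1n\big|D_\alpha(\rho^{\otimes n}\|\FF_n)-D(\rho^{\otimes n}\|\FF_n)\big|\le C^2|1-\alpha|$ for all $\alpha\in[\frac12,\frac32]$.
\end{enumerate}
In particular, $|D^\infty_\alpha(\rho\|\FF)-D^\infty(\rho\|\FF)|\le C^2|1-\alpha|$ for all $\alpha\in[\frac12,\frac32]$.
\end{theorem}

Part~(ii) explains why the two limits commute: the convergence in $\alpha$ is uniform in $n$.

\begin{theorem}[Sample complexity]\label{thm:sample}
Assume the Brand\~ao--Plenio axioms, and let $\rho$ satisfy $D^\infty:=D^\infty(\rho\|\FF)>0$. For all $\e,\delta\in(0,1)$,
\begin{equation}\label{eq:sample}
N_{\e,\delta}(\rho\|\FF)\ \le\ \left\lceil\left(\sqrt{\frac{\ln(1/\delta)}{D^\infty}}+\frac{2C\sqrt{\ln(1/\e)}}{D^\infty}\right)^{2}\right\rceil .
\end{equation}
Moreover, $N_{\e,\delta}(\rho\|\FF)=(1+o(1))\ln(1/\delta)/D^\infty$ as $\delta\to0^+$ with $\rho$ and $\e$ fixed.
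\end{theorem}

The last assertion is also a consequence of the asymptotic GQSL. We include it because it shows that~\eqref{eq:sample} has the correct leading term.

\section{Discussion}

Our proof keeps two ideas from the earlier ones. The first is \emph{blurring}, introduced by Lami~\cite{Lami}: one improves a free state by replacing a few of its systems. The second is due to Grinko and Lami~\cite{GL}: one reaches the projector onto a purification of $\rho^{\otimes n}$ through linear combinations of operators that blurring controls.

The difference lies in how the projector is reached. In~\cite{GL} it is approximated by a low-degree polynomial, and most of the work goes into building that polynomial and bounding its coefficients. We instead place a multiple of the projector inside an analytic family of \emph{tensor powers}. The family needs to be estimated only on the boundary of a strip, and there one can argue one system at a time. Nothing is approximated, so no smoothing or asymptotic continuity is needed. This is why the term $n\sqrt\e$ is absent.

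The tools have their own history. Interpolation of analytic families of operators goes back to Stein~\cite{Stein}, and was applied to quantum R\'enyi divergences by Beigi~\cite{Beigi}. The strategy of applying weak product noise, and balancing a cost $nt$ against a cost $\frac1t\ln\frac1\e$, is that of the reverse hypercontractivity method of Liu, van Handel and Verd\'u~\cite{LvHV}. That method was extended to quantum systems by Beigi, Datta and Rouz\'e~\cite{BDR}. It suggested the shape of~\eqref{eq:key-intro}, although we use no hypercontractive inequality.

Inequality~\eqref{eq:key-intro} also yields a converse (Proposition~\ref{prop:converse}). Under the axioms, and for fixed $\e$, we therefore have
\begin{equation}
-\ln\beta_\e(\rho^{\otimes n}\|\FF_n)=D(\rho^{\otimes n}\|\FF_n)+O(\sqrt n)\,.
\end{equation}
Two limitations are shared with~\cite{GL}. We do not bound the speed at which $\frac1nD(\rho^{\otimes n}\|\FF_n)$ approaches its limit. We also need free states to stay free when one system is replaced by $\tau$, which the asymptotic proofs in~\cite{HY,GJL,Gao} do not require.

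\clearpage
\begin{center}
{\Large\textbf{Supplementary Information}}
\end{center}

\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S.\Roman{section}}
\renewcommand{\theequation}{S\arabic{equation}}

\section{The setup}

\subsection{Quantum divergences}

We abbreviate $\rho_n:=\rho^{\otimes n}$, and write $\|\cdot\|_p$ for the Schatten norms. Powers are taken on the support: if $A=\sum_\lambda\lambda\Pi_\lambda\ge0$, then $A^z:=\sum_{\lambda>0}\lambda^z\Pi_\lambda$. The function $z\mapsto A^z$ is entire and bounded on vertical strips, and $\|A^{iy}\|_\infty\le1$ for real $y$.

As usual, $D_\alpha(\rho\|\sigma)=+\infty$ if $\alpha<1$ and the supports are orthogonal, or if $\alpha\ge1$ and the support of $\rho$ is not contained in that of $\sigma$. We use two textbook facts~\cite[Chapter~4]{Tom}: $D_\alpha$ is non-decreasing in $\alpha$, and $\rho\le e^\ell\tau$ implies $D(\rho\|\tau)\le\ell$.

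\subsection{One-shot quantum hypothesis testing}

Let $\FF_n$ be compact and convex, and suppose it contains a full-rank state. The achievability part of the quantum Hoeffding bound~\cite{Hay} extends to $\FF_n$ in the form
\begin{equation}\label{eq:hoeffding}
-\ln\beta_\e(\rho_n\|\FF_n)\ \ge\ D_{1-t}(\rho_n\|\FF_n)-\frac1t\ln\frac1\e\qquad\text{for all }t,\e\in(0,1)\,.
\end{equation}
We recall the standard derivation. Audenaert et al.~\cite[Theorem~1]{Aud} proved that, for $A,B\ge0$,
\begin{equation*}
\min_{0\le T\le\one}\Tr[A(\one-T)+BT]=\tfrac12\Tr\big[A+B-|A-B|\big]\le\Tr[A^{1-t}B^t]\,.
\end{equation*}
Let $\ln\lambda$ be the right-hand side of~\eqref{eq:hoeffding}, and take $A=\rho_n$ and $B=\lambda\sigma$. The minimax theorem for bi-affine functions on compact convex sets gives
\begin{equation*}
\min_{0\le T\le\one}\ \max_{\sigma\in\FF_n}\Big(\Tr[\rho_n(\one-T)]+\lambda\Tr[\sigma T]\Big)\ \le\ \lambda^te^{-tD_{1-t}(\rho_n\|\FF_n)}=\e\,.
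\end{equation*}
An optimal $T$ has type~I error at most $\e$ and type~II error at most $\e/\lambda\le1/\lambda$, which proves~\eqref{eq:hoeffding}.

\subsection{The blurring channel}

Given a full-rank state $\tau$ on $\HH$ and $q>0$, define the single-system channel
\begin{equation}
\NN_q(X):=\frac{X+q\Tr[X]\,\tau}{1+q}\,.
\end{equation}
Our \deff{blurring channel} is $\NN_q^{\otimes n}$. For every state $\sigma$ we have $\NN_q^{\otimes n}(\sigma)\ge\big(\frac q{1+q}\big)^n\tau^{\otimes n}$, so its output has full rank.

Call a set $\FF_n$ of states on $\HH^{\otimes n}$ \deff{$\tau$-stable} if it is non-empty, compact, convex, and closed under replacing any one system with $\tau$. Such a set contains $\tau^{\otimes n}$ and is mapped into itself by $\NN_q^{\otimes n}$. Under the Brand\~ao--Plenio axioms every $\FF_n$ is $\tau$-stable: to replace a system, move it to the last position, trace it out, append $\tau$, and undo the permutation.

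\section{Main results: technical statements and proofs}

The proofs in this section rely on Lemma~\ref{lem:key}, the precise form of~\eqref{eq:key-intro}. That lemma is proved in Section~\ref{sec:lemmas} from Lemma~\ref{lem:dom} and the three-lines theorem.

\subsection{Hypothesis testing results}

\begin{stheorem}[One-shot GQSL, extended version]\label{thm:ext}
Let $\rho$ and $\tau$ be states on $\HH$, with $\tau$ of full rank. Let $\ell>0$ satisfy $\rho\le e^\ell\tau$, and put $C:=\ell+4$. If $\FF_n$ is $\tau$-stable, then for all $\e\in(0,1)$
\begin{equation}\label{eq:ext}
-\ln\beta_\e(\rho_n\|\FF_n)\ \ge\ D(\rho_n\|\FF_n)-2C\sqrt{n\ln(1/\e)}\,.
\end{equation}
\end{stheorem}

Since $\rho\le\one\le(d/c_\tau)\tau$ for every state $\rho$, Theorem~\ref{thm:main} is the case $\ell=\ln(d/c_\tau)$.

\begin{proof}
Let $0<t\le\frac12$. Blurring preserves $\FF_n$, so taking the infimum over $\sigma\in\FF_n$ in Lemma~\ref{lem:key} gives the last inequality in
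\begin{equation}\label{eq:chain}
D_{1-t}(\rho_n\|\FF_n)\ \le\ D(\rho_n\|\FF_n)\ \le\ D_{1+t}(\rho_n\|\FF_n)\ \le\ D_{1-t}(\rho_n\|\FF_n)+C^2nt\,.
\end{equation}
The other two are monotonicity in $\alpha$. Together with~\eqref{eq:hoeffding}, this yields
\begin{equation*}
-\ln\beta_\e(\rho_n\|\FF_n)\ \ge\ D(\rho_n\|\FF_n)-C^2nt-\frac1t\ln\frac1\e\,.
\end{equation*}
The choice $t=\frac1C\sqrt{\ln(1/\e)/n}$ proves~\eqref{eq:ext}, provided that this number is at most $\frac12$. Otherwise,
\begin{equation*}
2C\sqrt{n\ln(1/\e)}>C^2n>n\ell\ge D(\rho_n\|\tau^{\otimes n})\ge D(\rho_n\|\FF_n)\,,
\end{equation*}
and~\eqref{eq:ext} holds because its right-hand side is negative.
\end{proof}

The rest of this section derives further results, and is not needed for Theorem~\ref{thm:main}.

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
For~(i), set $\e=e^{-sn}$ in~\eqref{eq:main}, and note that $D(\rho_n\|\FF_n)\ge nD^\infty(\rho\|\FF)$ by~\eqref{eq:fekete}. Part~(ii) is trivial at $\alpha=1$, and otherwise is~\eqref{eq:chain} with $t=|1-\alpha|$. The last claim follows by letting $n\to\infty$.
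\end{proof}

The sandwiched R\'enyi divergence of two states obeys $\alpha D_\alpha\le\widetilde D_\alpha\le D_\alpha$ for $\alpha\in(0,1)$~\cite{IRS}. Hence its regularisation also tends to $D^\infty(\rho\|\FF)$ as $\alpha\to1^-$, as was shown in~\cite{GL}.

\begin{proposition}[Converse bound]\label{prop:converse}
Under the hypotheses of Theorem~\ref{thm:ext}, and with $u:=\ln\frac1{1-\e}$,
\begin{equation}\label{eq:converse}
-\ln\beta_\e(\rho_n\|\FF_n)\ \le\ D(\rho_n\|\FF_n)+2C\sqrt{nu}+u\,.
\end{equation}
\end{proposition}

\begin{proof}
Let $T$ be a test with $\Tr[\rho_nT]\ge e^{-u}$, and put $t=\frac1C\sqrt{u/n}$. If $t>\frac12$, then $2C\sqrt{nu}>n\ell$, and the claim follows from $\Tr[\tau^{\otimes n}T]\ge e^{-n\ell-u}$.

Suppose that $t\le\frac12$. The divergence $D_\alpha$ does not increase under measurements when $\alpha\in(1,2]$~\cite{Petz}. Applied to $\{T,\one-T\}$, this gives
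\begin{equation*}
-\ln\Tr[\sigma T]\le D_{1+t}(\rho_n\|\sigma)+\Big(1+\frac1t\Big)u
\end{equation*}
for every $\sigma$. Take the infimum over $\sigma\in\FF_n$, and use $D_{1+t}(\rho_n\|\FF_n)\le D(\rho_n\|\FF_n)+C^2nt$ from~\eqref{eq:chain}. Since $C^2nt+u/t=2C\sqrt{nu}$, we obtain~\eqref{eq:converse}.
\end{proof}

\subsection{Sample complexity of resource testing}

\begin{proof}[Proof of Theorem~\ref{thm:sample}]
Put $x=\sqrt{\ln(1/\delta)/D^\infty}$ and $y=2C\sqrt{\ln(1/\e)}/D^\infty$. If $\sqrt n\ge x+y$, then~\eqref{eq:main} and~\eqref{eq:fekete} give
\begin{equation*}
-\ln\beta_\e(\rho_n\|\FF_n)\ \ge\ D^\infty\sqrt n\,(\sqrt n-y)\ \ge\ D^\infty x^2=\ln(1/\delta)\,.
\end{equation*}
This proves~\eqref{eq:sample}. Conversely, by~\eqref{eq:converse} the number $n=N_{\e,\delta}(\rho\|\FF)$ satisfies $\ln(1/\delta)\le D(\rho_n\|\FF_n)+2C\sqrt{nu}+u$. Therefore $n\to\infty$ as $\delta\to0^+$, and the right-hand side is $(1+o(1))\,nD^\infty$. This matches~\eqref{eq:sample} to leading order.
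\end{proof}

\section{Technical lemmas}\label{sec:lemmas}

Throughout this section, $\rho$ and $\tau$ are states on $\HH$, $\tau$ has full rank, and $\ell>0$ satisfies $\rho\le e^\ell\tau$. We regard the operators on $\HH$ as a Hilbert space with inner product $\Tr[X^\dag Y]$. Its $n$-th tensor power is the space of operators on $\HH^{\otimes n}$. Let $P$ be the orthogonal projection onto the unit vector $\sqrt\rho$, so that
\begin{equation}\label{eq:P}
P(X)=\Tr[\sqrt\rho\,X]\,\sqrt\rho\,,\qquad P^{\otimes n}(X)=\Tr[\sqrt{\rho_n}\,X]\,\sqrt{\rho_n}\,.
\end{equation}

The first lemma says that blurring controls a small admixture of $P$ on each system.

\begin{lemma}[Domination by blurring]\label{lem:dom}
Let $q>0$, and let $a,b\in\mathbb C$ satisfy $|a|\le1$ and $|b|\le qe^{-\ell/2}$. For every operator $X$ on $\HH^{\otimes n}$, the operator $Y=(a\,\id+bP)^{\otimes n}(X)$ satisfies
\begin{equation}
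YY^\dag\ \le\ (1+q)^{2n}\,\NN_q^{\otimes n}(XX^\dag)\,.
\end{equation}
\end{lemma}

\begin{proof}
We first act on system $1$ only. Expand $X=\sum_jE_j\otimes X_j$, where $(E_j)_j$ is an orthonormal basis of operators on $\HH$ with $E_0=\sqrt\rho$. Applying $a\,\id+bP$ to system $1$ turns $X$ into $U+V$, where $U=aX$ and $V=b\sqrt\rho\otimes X_0$. Since $\Tr_1[XX^\dag]=\sum_jX_jX_j^\dag\ge X_0X_0^\dag$, we have
\begin{equation*}
UU^\dag\le XX^\dag\,,\qquad VV^\dag=|b|^2\rho\otimes X_0X_0^\dag\le q^2\,\tau\otimes\Tr_1[XX^\dag]\,.
\end{equation*}
Adding $q^{-1}(qU-V)(qU-V)^\dag\ge0$ to $(U+V)(U+V)^\dag$ cancels the cross terms, and so
\begin{equation*}
(U+V)(U+V)^\dag\ \le\ (1+q)\big(UU^\dag+q^{-1}VV^\dag\big)\ \le\ (1+q)^2\,(\NN_q\otimes\id)(XX^\dag)\,.
\end{equation*}
The same bound holds for each of the $n$ systems and for every $X$. Apply it to the systems in turn, using the fact that $\NN_q$ acting on any one of them preserves operator inequalities.
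\end{proof}

We will use \deff{Hadamard's three-lines theorem}~\cite[Theorem~12.8]{Rudin} in the following form. Let $f$ be bounded and continuous on the strip $0\le\re z\le\frac12$, and holomorphic in its interior. If $|f|\le1$ on the line $\re z=0$ and $|f|\le M$ on the line $\re z=\frac12$, then $|f(t)|\le M^{2t}$ for all $t\in[0,\frac12]$.

\begin{lemma}[Blurring raises the R\'enyi order]\label{lem:key}
Let $0<t\le\frac12$ and $q:=4(1+\ell)t$. For every state $\sigma$ on $\HH^{\otimes n}$, the state $\omega:=\NN_q^{\otimes n}(\sigma)$ satisfies
\begin{equation}\label{eq:key}
D_{1+t}(\rho_n\|\omega)\ \le\ D_{1-t}(\rho_n\|\sigma)+(\ell+4)^2\,nt\,.
\end{equation}
\end{lemma}

\begin{proof}
We may assume that $D_{1-t}(\rho_n\|\sigma)$ is finite. We need an analytic family of contractions that is a multiple of $P$ at $z=t$, and is covered by Lemma~\ref{lem:dom} when $\re z=\frac12$. With $r:=e^{-\ell t}$ and $w:=e^{-\ell z}$, take
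\begin{equation}\label{eq:Lambda}
\Lambda_z:=\frac{r+w}{1+rw}\,P+\frac{r-w}{1-rw}\,(\id-P)\,.
\end{equation}
If $\re z\ge0$, then $|w|\le1$ and $|1\pm rw|^2-|r\pm w|^2=(1-r^2)(1-|w|^2)\ge0$. Both coefficients in~\eqref{eq:Lambda} therefore have modulus at most $1$. Hence $\Lambda_z$, and with it $\Lambda_z^{\otimes n}$, is a contraction for $\|\cdot\|_2$. Define
\begin{equation}
f(z):=\Tr\Big[\rho_n^{1/2+z}\,\omega^{-z}\,\Lambda_z^{\otimes n}\big(\sigma^z\rho_n^{1/2-z}\big)\Big]\,.
\end{equation}
Since $|rw|\le r<1$, this function is bounded and continuous on $0\le\re z\le\frac12$, and holomorphic in the interior.

\medskip\noindent\emph{The line $\re z=0$.} By the Cauchy--Schwarz inequality and contractivity,
\begin{equation*}
|f(z)|\le\big\|\rho_n^{1/2+z}\omega^{-z}\big\|_2\,\big\|\sigma^z\rho_n^{1/2-z}\big\|_2\le1\,.
\end{equation*}

\medskip\noindent\emph{The line $\re z=\frac12$.} Here $|w|=e^{-\ell/2}$. Writing $\Lambda_z=a\,\id+bP$, we have $|a|\le1$ and
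\begin{equation*}
|b|=\left|\frac{r+w}{1+rw}-\frac{r-w}{1-rw}\right|=\frac{2(1-r^2)\,|w|}{|1-r^2w^2|}\le\frac{4\ell t}{1-e^{-\ell}}\,e^{-\ell/2}\le q\,e^{-\ell/2}\,,
\end{equation*}
because $1-r^2\le2\ell t$ and $1-e^{-\ell}\ge\ell/(1+\ell)$. The operator $X=\sigma^z\rho_n^{1/2-z}$ satisfies $XX^\dag\le\sigma$. By Lemma~\ref{lem:dom}, $Y=\Lambda_z^{\otimes n}(X)$ then satisfies $YY^\dag\le(1+q)^{2n}\omega$, that is, $\|\omega^{-1/2}Y\|_\infty\le(1+q)^n$. Thus
\begin{equation*}
|f(z)|\le\big\|\rho_n^{1/2+z}\big\|_1\,\big\|\omega^{-z}Y\big\|_\infty\le(1+q)^n\le e^{nq}\,.
\end{equation*}

\medskip\noindent\emph{The point $z=t$.} Here $w=r$, so $\Lambda_t=\frac{2r}{1+r^2}P=P/\cosh(\ell t)$. By~\eqref{eq:P} the trace factorises:
\begin{equation*}
f(t)=\frac{\Tr[\rho_n^{1+t}\omega^{-t}]\ \Tr[\rho_n^{1-t}\sigma^t]}{\cosh^n(\ell t)}=\frac{\exp\big(tD_{1+t}(\rho_n\|\omega)-tD_{1-t}(\rho_n\|\sigma)\big)}{\cosh^n(\ell t)}\,.
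\end{equation*}

\medskip
The three-lines theorem gives $f(t)\le e^{2nqt}$. Taking logarithms, dividing by $t$, and using $\ln\cosh x\le x^2/2$, we conclude that
\begin{equation*}
D_{1+t}(\rho_n\|\omega)-D_{1-t}(\rho_n\|\sigma)\ \le\ 2nq+\frac{\ell^2nt}{2}=\Big(8+8\ell+\frac{\ell^2}2\Big)nt\ \le\ (\ell+4)^2\,nt\,.\qedhere
\end{equation*}
\end{proof}

\end{document}
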